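# Convolutional Filtering on Sampled Surfaces: A Sharp Threshold at Willmore Energy 8π

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must be known about a surface before its filters can be computed from random samples? We study smooth, closed, connected surfaces of unit area embedded in $\mathbb R^3$ and sampled uniformly at $n$ points. The only quantitative hypothesis is that the Willmore energy $\frac14\int|H|^2$ is at most $W$. For $W<8\pi$, filters on the Gaussian graph approximate manifold filters with root mean square error $O(n^{-1/2}\log^4n)$. This holds uniformly over surfaces, unit-energy signals and responses with $|\hat h'(\lambda)|\le(1+\lambda)^{-2}$. For the resolvent filter, no estimator improves the exponent $1/2$. For $W>8\pi$, the minimax error of that filter is exactly $1/2$ for every $n$, which is the error achieved by ignoring the sample locations.

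## 1. Introduction

Signals on shapes are usually processed by sampling the shape, joining the samples into a graph, and replacing the Laplace–Beltrami (LB) operator by the graph Laplacian. Wang, Ruiz and Ribeiro [1] bound the resulting error for a class of Lipschitz filters. On surfaces their rate is $n^{-1/12}$.

The constants in [1] are stated in terms of dimension, volume and low-frequency spectral data, with no reference to curvature or reach. This raises the question of how little geometry a guarantee can use. We show that area alone is not enough, and that a bound on one scale-invariant integral is enough as long as it stays below $8\pi$.

**Contributions.** We consider closed, connected, embedded surfaces of unit area in $\mathbb R^3$ with Willmore energy at most $W$, under uniform sampling.

- For $W<8\pi$, the quadratic form of the Gaussian kernel Laplacian with bandwidth $\epsilon$ has bias $O(\epsilon)$, uniformly over the class (Theorem 1).
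- For $W<8\pi$ and $|\hat h'(\lambda)|\le(1+\lambda)^{-2}$, graph filters have error $O((\epsilon+1/(n\epsilon))\log^4n)$ on every unit-energy signal. The constant depends only on $W$ (Theorem 2).
- For the resolvent filter, every estimator has worst-case error at least $cn^{-1/2}$. For $W>8\pi$ the minimax error equals $1/2$ (Theorem 3).
- At $W=8\pi$, the graph resolvent fails to converge uniformly at all bandwidths for which the bound of Theorem 2 tends to zero (Theorem 4).

**Related Works.** Filter bounds in the line of [1] appear in [2, 6], and diffusion semigroups are treated in [7]. Up to logarithms, the eigenvector rates on surfaces are $n^{-1/6}$ in [3], $n^{-1/4}$ for Gaussian weights in [4], and $n^{-1/3}$ in [5]. The last rate is minimax for an $H^1$ loss and an unknown density, whereas we use an $L^2$ loss and uniform sampling. The constants in [3–7] depend on the fixed manifold, or on its reach and pointwise curvature. Optimal spectral rates for Poisson clouds in flat domains are proved in [8]. Impossibility results without a reach bound are known for tangent spaces [9] and densities [10], and [9] also exploits nearly touching sheets. To our knowledge, no earlier rate for graph filters is uniform under an integral curvature bound alone.

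The number $8\pi$ is the embeddedness threshold of Li and Yau [11]. Our geometric estimates start from the monotonicity identities of Simon [12] and Huisken [13], combined with an overlap argument of Doeblin type. The closest relatives of our Lipschitz estimate are the conformal factor bounds in [14, 15], which we do not use. The sampling analysis uses interpolation in the style of [18] and the Aubin–Nitsche duality argument. The minimax bounds follow the methods of Bakhvalov and Le Cam.

## 2. Preliminary definitions

### 2.1 Graph filters and manifold filters

Let $M\subset\mathbb R^3$ be a smooth, closed, connected, embedded surface of area one. Unless another measure is shown, integrals, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ refer to the area measure $\mu$. The LB operator is $\mathcal L=-\Delta$.

A frequency response $\hat h:[0,\infty)\to\mathbb R$ defines the manifold filter $\hat h(\mathcal L)$. Given a graph Laplacian $\mathbf L$, it also defines the graph filter $\hat h(\mathbf L)$.

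**Definition 1 (Admissible filter).** A filter is $A_h$-admissible if $\hat h$ is Lipschitz and $|\hat h'(\lambda)|\le A_h(1+\lambda)^{-2}$ almost everywhere.

Examples are the heat filters, the resolvent filter $\hat h_0(\lambda)=(1+\lambda)^{-1}$, and all Lipschitz filters that are constant above a cutoff.

### 2.2 Surfaces of bounded Willmore energy

Let $H=\Delta x$ be the mean curvature vector and $A$ the second fundamental form. The Willmore energy is $\mathcal W(M)=\frac14\int|H|^2$. Its minimum $4\pi$ is attained by round spheres.

**Definition 2.** For $W\ge4\pi$, let $\mathcal S_W$ be the set of surfaces as above with $\mathcal W(M)\le W$.

Such a bound controls neither reach nor pointwise curvature. For example, the Möbius images of the Clifford torus have energy $2\pi^2<8\pi$, and they include near-spheres with arbitrarily small handles.

Kuwert, Li and Schätzle [16] proved that the infimum of $\mathcal W$ over closed orientable surfaces of genus $p$ tends to $8\pi$ as $p\to\infty$. The genus is therefore bounded on $\mathcal S_W$ when $W<8\pi$. By Gauss–Bonnet,
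$$\int|A|^2=4\mathcal W(M)-4\pi\chi(M)\le C(W).\tag{1}$$

## 3. Convergence of filtering on sampled surfaces

### 3.1 Sampled surfaces as graphs

Draw $x_1,\dots,x_n$ independently from $\mu$, and let $\mu_n$ be their empirical measure. Graph signals carry the inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$ of $L^2(\mu_n)$. Write $\mathbf P_nf=(f(x_i))_{i\le n}$. As in [1], set
$$k_t(x,y)=\frac{e^{-|x-y|^2/4t}}{4\pi t},\qquad (\mathbf L_n^\epsilon\mathbf v)_i=\frac1{n\epsilon}\sum_jk_\epsilon(x_i,x_j)(\mathbf v_i-\mathbf v_j).$$
The corresponding operator on the surface is
$$\mathbf L^tu(x)=\frac1t\int k_t(x,y)(u(x)-u(y))\,dy.$$
We measure the error by
$$\operatorname{err}_{n,\epsilon}(M,\hat h)=\sup_{\|f\|\le1}\Big(\mathbb E\big\|\hat h(\mathbf L_n^\epsilon)\mathbf P_nf-\mathbf P_n\hat h(\mathcal L)f\big\|_n^2\Big)^{1/2}.$$

### 3.2 Kernel approximation of the LB operator

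Let $\operatorname{Lip}u$ denote the Lipschitz constant of $u$ for the Euclidean distance.

**Theorem 1.** *Let $W<8\pi$. There is $C=C(W)$ such that, for all $M\in\mathcal S_W$, all smooth $u$ and all $0<\epsilon\le1$,*
$$\operatorname{Lip}u\le C\sup_{x\in M}\int\frac{|\mathcal Lu(y)|}{|x-y|}\,dy,\tag{2}$$
$$\|\mathbf L^\epsilon u\|\le C(\operatorname{Lip}u+\|\mathcal Lu\|),\tag{3}$$
$$|\langle u,\mathbf L^\epsilon u\rangle-\langle u,\mathcal Lu\rangle|\le C\epsilon\,(\operatorname{Lip}u+\|\mathcal Lu\|)^2.\tag{4}$$

*Proof.* See Appendix A.1.

Taylor expansion gives nothing uniform here, because $M$ may bend on scales far below $\sqrt\epsilon$. Instead we bound the value of a function at a point by its integral against a positive measure of mass at most $W/4\pi$, plus a gradient term. Nearby points have almost the same measure. When the mass is below two, they cannot lie on separate sheets.

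### 3.3 Graph approximation of manifold filters

**Theorem 2.** *Let $W<8\pi$. There is $C=C(W)$ such that, for all $M\in\mathcal S_W$, all $A_h$-admissible filters, all $n\ge3$ and all $\epsilon>0$,*
$$\operatorname{err}_{n,\epsilon}(M,\hat h)\le CA_h(\log n)^4\Big(\epsilon+\frac1{n\epsilon}\Big).$$
*In particular, $\epsilon=n^{-1/2}$ gives error at most $2CA_hn^{-1/2}\log^4n$.*

*Proof.* See Appendix A.2.

No eigengap, spectral partition or bandlimit is needed. The theorem also applies to filters that are only nearly flat at high frequencies. Suppose $\hat h$ is $B$-Lipschitz and varies by at most $\gamma$ on $[\lambda_0,\infty)$. Freezing it above $\lambda_0$ gives the same bound with $A_h=B(1+\lambda_0)^2$ and an added term $2\gamma$.

## 4. Lower bounds

An estimator is any measurable function $\mathbf T\in\mathbb R^n$ of the data $(x_i,f(x_i))_{i\le n}$. It need not be linear or use a graph. Define
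$$\mathcal R_n(W)=\inf_{\mathbf T}\ \sup_{M\in\mathcal S_W}\ \sup_{\|f\|\le1}\Big(\mathbb E\big\|\mathbf T-\mathbf P_n(1+\mathcal L)^{-1}f\big\|_n^2\Big)^{1/2}.$$

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $n\ge1$:*

1. *$\mathcal R_n(W)\ge cn^{-1/2}$ for all $W\ge4\pi$.*
2. *$\mathcal R_n(W)=1/2$ for all $W>8\pi$.*

*Both statements remain true if the surfaces are required to have genus zero and the signals to satisfy $|f|\le1$.*

*Proof.* See Appendix A.3.

Below $8\pi$, the Gaussian graph resolvent is thus minimax optimal up to logarithms. Above $8\pi$, no method has a better worst-case error than $\mathbf T=\frac12\mathbf P_nf$. The next result shows that Theorem 2 does not extend to the endpoint.

**Theorem 4.** *If $(\log n)^4(\epsilon_n+1/(n\epsilon_n))\to0$, then*
$$\liminf_{n\to\infty}\ \sup_{M\in\mathcal S_{8\pi}}\operatorname{err}_{n,\epsilon_n}(M,\hat h_0)\ge\frac1{1+16\pi}-\frac1{1+32\pi}>0.$$

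*Proof.* See Appendix A.4.

## 5. Conclusions

For closed surfaces of unit area and admissible filters, the rate of [1] improves from $n^{-1/12}$ to the optimal $n^{-1/2}$, up to logarithms and in root mean square. The constant needs only a bound $W$ on the Willmore energy, and such a uniform guarantee holds exactly when $W<8\pi$. We have not determined the optimal logarithmic factor, or whether a different estimator is uniformly consistent at $W=8\pi$.

## A. Appendix

In A.1 and A.2, all constants depend only on $W<8\pi$. Let $B_r(x)$ be the intersection of $M$ with the open Euclidean ball, and let $T(y)$ be the projection onto $T_yM$. We write $z=y-x$ and $z^\perp=(1-T(y))z$.

### A.1 Proof of Theorem 1

Let $\mathcal I$ be the supremum in (2), and let $\omega(r)=\sup_{|x-y|\le r}|u(x)-u(y)|$.

**Lemma 1.** *There are $K>1$ and $\alpha\in(0,1)$ with the following properties.*

*(a) $\mu(B_r(x))\le8\pi r^2$ for all $r$, $\mu(B_r(x))\ge cr^2$ for $r\le1$, and $\operatorname{diam}M\le C$.*

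*(b) For Lipschitz $u$ and $r=|x-x'|$,*
$$|u(x)-u(x')|\le C\int_{B_{Kr}(x)}|\nabla u(y)|\Big(\frac1{|y-x|}+\frac1{|y-x'|}\Big)dy.$$

*(c) For smooth $u$, $\operatorname{osc}_Mu\le C\min(\mathcal I,\|\mathcal Lu\|)$. Moreover, $\omega(\rho)\le C(\rho/r)^\alpha(\omega(r)+r\mathcal I)$ for $\rho\le r$.*

*Proof.* Put $\delta=2-W/4\pi>0$. Following [12], apply $\int\operatorname{div}_MX=-\int H\cdot X$ to
$$X=u\,\big(\max(|z|,\rho)^{-2}-\sigma^{-2}\big)_+\,z$$
and let $\rho\to0$. Since $\operatorname{div}_Mz=2$ and $\operatorname{div}_M(z/|z|^2)=2|z^\perp|^2/|z|^4$, we obtain
$$u(x)=\int u\,d\nu_x-\int u\,d\beta_x+\Gamma_x.\tag{5}$$
Here $\nu_x$ and $\beta_x$ are the measures on $B_\sigma(x)$ given by
$$d\nu_x=\frac1\pi\Big(\frac1{\sigma^2}+\frac{z\cdot H}{2\sigma^2}+\frac{|H|^2}{16}\Big)dy,\qquad d\beta_x=\frac1\pi\Big|\frac H4+\frac{z^\perp}{|z|^2}\Big|^2dy,$$
and
$$\Gamma_x=-\frac1{2\pi}\int_{B_\sigma(x)}\big(|z|^{-2}-\sigma^{-2}\big)\,z\cdot\nabla u.$$

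The density of $\pi\nu_x$ is at least $(\sigma^{-1}-|H|/4)^2$, so $\nu_x\ge0$. Taking $u=1$ gives $\nu_x(M)=1+\beta_x(M)$. The right side increases with $\sigma$, and the left side tends to $\mathcal W(M)/4\pi$ as $\sigma\to\infty$. Hence, for every $\sigma$,
$$\nu_x(M)\le2-\delta,\qquad\beta_x(M)\le1-\delta.$$
The inequality $(\sigma^{-1}-|H|/4)^2\ge\frac12\sigma^{-2}-|H|^2/16$ now gives the upper area bound in (a).

Next let $r=|x-x'|$ and $\sigma\in[K_0r,2K_0r]$, with $K_0\ge2$. We compare $\nu_x$ and $\nu_{x'}$.

- On $B_\sigma(x)\cap B_\sigma(x')$, their densities differ by at most $r|H|/\sigma^2$. This integrates to at most $C/K_0$.
- On the symmetric difference, the densities are at most $\sigma^{-2}+|H|^2$. Each point of $B_{3K_0r}(x)$ lies in this set for at most a fraction $2/K_0$ of the radii $\sigma$.

Some $\sigma$ therefore satisfies $|\nu_x-\nu_{x'}|(M)\le C/K_0$. Choose $K_0$ so that this is at most $\delta/2$. Add a constant to $u$ so that its infimum over the two balls is zero. Then (5) gives
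$$|u(x)-u(x')|\le(1-\delta/2)\operatorname*{osc}_{B_\sigma(x)\cup B_\sigma(x')}u+|\Gamma_x|+|\Gamma_{x'}|.\tag{6}$$

Put $K=4K_0+1$. To prove (b), apply (6) to $u$ truncated between the values $u(x)$ and $u(x')$, and absorb the oscillation term.

For $r\le\frac12\operatorname{diam}M$, connectedness gives a point $x'$ at distance $r$ from $x$. The upper area bound gives $\int_E|z|^{-1}\le C\mu(E)^{1/2}$ for every set $E$. Applying (b) to $u=|\cdot-x|$ yields $r\le C\mu(B_{Kr}(x))^{1/2}$. The upper area bound also forces $\operatorname{diam}M\ge c$, so the rest of (a) follows.

For (c), integration by parts gives $\Gamma_x=\frac1{2\pi}\int_{B_\sigma(x)}G\,\mathcal Lu$, where
$$0\le G=\log\frac\sigma{|z|}-\frac12\Big(1-\frac{|z|^2}{\sigma^2}\Big)\le\log\frac\sigma{|z|}.$$
Thus $|\Gamma_x|\le C\sigma\min(\mathcal I,\|\mathcal Lu\|)$. Taking the supremum in (6) bounds $\operatorname{osc}_Mu$. Inequality (6) also gives $\omega(r)\le(1-\delta/2)\omega(Kr)+Cr\mathcal I$. Iterating this proves the last claim, for any $\alpha>0$ with $K^{-\alpha}>\max(1-\delta/2,1/K)$. ∎

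Direct differentiation gives Huisken's identity
$$(\partial_t-\Delta_y)k_t=q_t:=k_t\Big(\frac{|z^\perp|^2}{4t^2}+\frac{H\cdot z^\perp}{2t}\Big).$$
Consequently, for smooth $\varphi$ and any $x\in\mathbb R^3$,
$$\frac d{dt}\int k_t\varphi\,dy=-\int k_t\,\mathcal L\varphi\,dy+\int q_t\varphi\,dy.\tag{7}$$
For $x\in M$, the integral $\int k_t\varphi\,dy$ tends to $\varphi(x)$ as $t\to0$.

To control $q_t$, define
$$m(x,r)=\sup_{R\ge r}\Big(R^{-2}\int_{B_R(x)}|A|^{3/2}\Big)^{2/3},\qquad m(r)=\sup_{x\in M}m(x,r).$$

**Lemma 2.** *We have*
$$\int m(x,r)^2dx\le C,\qquad\int_0^\infty m(r)^2\,r\,dr\le C,\qquad r\,m(r)\le C.\tag{8}$$
*Fix $x\in M$ and $t=r^2\le1$. Put $m=m(x,r)$ and $[z]=1+|z|/r$, and let $\bar T$ be the average of $T$ on $B_r(x)$. Let $|\cdot|_p$ denote the $L^p$ norm for the measure $k_t(x,y)[z]^3dy$. This measure has mass at most $C$, and*
$$|(1-\bar T)z|\le Cr^2[z]^2m,\qquad|T-\bar T|_3\le Crm,\qquad|z^\perp|_3\le Cr^2m,\qquad|H|_{3/2}\le Cm.\tag{9}$$
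*In particular,*
$$\int|q_t(x,y)|\,[z]^3\,dy\le Cm(x,r)^2.\tag{10}$$

*Proof.* The first bound in (8) follows from (1) and the Hardy–Littlewood maximal inequality in $L^{4/3}$, applied to $|A|^{3/2}$.

Let $g$ be the decreasing rearrangement of $|A|^{3/2}$, and put $s=8\pi r^2$. Lemma 1(a) gives $m(r)^2\le C(s^{-1}\int_0^sg)^{4/3}$. Hardy's inequality then gives the second bound. The third follows because $m(r)$ is nonincreasing.

We have $|\nabla T|\le2|A|$. Let $T_R$ be the average of $T$ on $B_R(x)$. Averaging Lemma 1(b) over one endpoint gives, for $y\in B_R(x)$ and $R\le C$,
$$|T(y)-T_R|\le C\int_{B_{CR}(x)}\frac{|A(y')|}{|y-y'|}\,dy'.$$
On these balls the kernel has $L^{3/2}$ norm at most $CR^{1/3}$ in each variable. Young's inequality gives $\|T-T_R\|_{L^3(B_R(x))}\le CR^{5/3}m$ for $R\ge r$. Summing the differences of averages over dyadic radii gives
$$\|T-\bar T\|_{L^3(B_R(x))}\le CR^{5/3}m\qquad(R\ge r).$$
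This remains true for large $R$, where the ball is all of $M$.

The tangential derivative of $y\mapsto(1-\bar T)z$ is $(T-\bar T)T$. Lemma 1(b) and Hölder's inequality therefore give the first bound in (9). The other three follow by summing the Gaussian weight over dyadic annuli, using $|H|\le2|A|$ and
$$|z^\perp|\le|T-\bar T||z|+|(1-\bar T)z|.$$
Hölder's inequality then gives (10). ∎

**Proof of (2).** Define
$$\Lambda(r)=\sup_{x,y\in M}\frac{|u(x)-u(y)|}{r+|x-y|},\qquad b(r)=\int_0^r(\rho/r)^\alpha m(\rho)^2\rho\,d\rho.$$
The function $\Lambda$ is nonincreasing. By (8),
$$b\le C,\qquad\int_0^\infty b(r)\frac{dr}r\le C,\qquad r^2m(r)^2\le Cb(r).$$
For $r\le R\le2r$ we also have $b(r)\le2b(R)$ and $\Lambda(r)\le2\Lambda(R)$.

Fix $x\in M$ and $t=r^2\le1$. Put $\varphi=u-u(x)$ and
$$F_t(x)=\int k_t\varphi\,dy,\qquad g_t(x)=\int k_t\frac z{2t}\varphi\,dy.$$

*Step 1: the average $F_t$.* For $\rho\le r$, we have
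$$|\varphi(y)|\le C(\rho/r)^\alpha(1+|z|/\rho)\,r\,(\Lambda(r)+\mathcal I).$$
This follows from Lemma 1(c) when $|z|\le r$, and from the definition of $\Lambda$ otherwise. Integrate (7) over $(0,t)$, using (10) and $\int_0^tk_s\,ds\le Cr/|z|$. We get
$$|F_t(x)|\le Cr\big(\mathcal I+b(r)\Lambda(r)\big).\tag{11}$$

*Step 2: the gradient $g_t$.* Write $\Lambda=\Lambda(r)$ and $m=m(r)$. Since $|\varphi|\le\Lambda r[z]$, (9) gives $|g_t|\le C\Lambda$ and $|(1-\bar T)g_t|\le C\Lambda rm$. Hence
$$|(1-T)g_t|_3\le C\Lambda rm.\tag{12}$$
Differentiating (7) in $x$, with $\varphi$ held fixed, gives
$$\partial_tg_t=-\int k_t\frac z{2t}\mathcal Lu+\int q_t\frac z{2t}\varphi-\int k_t\Big(\frac{z^\perp}{2t^2}+\frac H{2t}\Big)\varphi.$$
The middle term is at most $C\Lambda m^2$ by (10).

The last term is only linear in the curvature, but its integrand is normal to $M$. Its inner product with $g_t$ therefore involves only $(1-T)g_t$. By (9) and (12), that inner product is at most $C\Lambda^2m^2$. Thus
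$$\big|\partial_t|g_t|^2\big|\le C\Lambda\int k_t\frac{|z|}t|\mathcal Lu|+C\Lambda^2m^2.$$
We have $\int_0^\infty k_t|z|t^{-1}dt=1/(\pi|z|)$, and $|g_1|\le C\mathcal I$ by Lemma 1(c). Integrating over $(t,1)$ gives
$$|g_t|^2\le C\mathcal I^2+C\mathcal I\Lambda(r)+C\int_r^1\Lambda(\rho)^2b(\rho)\frac{d\rho}\rho.\tag{13}$$

*Step 3: closing the estimate.* Put $D_t=\int k_t\,dy$ and $S_tu=D_t^{-1}\int k_tu\,dy$. Lemma 1(a) gives $c\le D_t\le C$ and $|\nabla D_t|\le C/r$. Hence
$$|S_tu-u|\le C|F_t|,\qquad|\nabla S_tu|\le C(|g_t|+|F_t|/r).$$
By Lemma 1(b), $\operatorname{Lip}S_tu\le C\sup|\nabla S_tu|$. It follows that $\omega(r)/r\le C\sup_x(|g_t|+|F_t|/r)$.

Combine this with (11), (13) and the bound $b(r)^2\Lambda(r)^2\le C\int_r^{2r}\Lambda^2b\,d\rho/\rho$. We obtain
$$\frac{\omega(r)^2}{r^2}\le C\mathcal I^2+C\mathcal I\Lambda(r)+C\int_r^2\Lambda(\rho)^2b(\rho)\frac{d\rho}\rho.$$
The right side is nonincreasing in $r$, and $\omega(R)/R\le C\mathcal I$ for $R\ge1$. Since $\Lambda(r)\le\sup_{R\ge r}\omega(R)/R$, the left side may be replaced by $\Lambda(r)^2$.

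Absorb the term $C\mathcal I\Lambda(r)$ and apply Grönwall's inequality. This gives $\Lambda(r)\le C\mathcal I$ for all $r>0$, which is (2).

**Proof of (3) and (4).** Put $N=\operatorname{Lip}u+\|\mathcal Lu\|$. By (7),
$$\mathbf L^tu(x)=\frac1t\int_0^t\Big(\int k_s\mathcal Lu\,dy-\int q_s\,(u(y)-u(x))\,dy\Big)ds.$$
The first inner integral has $L^2$ norm at most $C\|\mathcal Lu\|$, by Schur's test. By (10) and (8), the second is bounded by
$$CN\sqrt s\,m(x,\sqrt s)^2\le CN\,m(x,\sqrt s),$$
which has $L^2$ norm at most $CN$. This proves (3).

Next put $\Psi(s)=\iint k_s(u(y)-u(x))^2=2s\langle u,\mathbf L^su\rangle$. By (7),
$$\Psi'(s)=2\int D_s|\nabla u|^2-2s\langle\mathbf L^su,\mathcal Lu\rangle+\iint q_s(u(y)-u(x))^2.$$
Equations (7), (8) and (10) give $\int|D_s-1|\le Cs$, and they bound the last term by $CsN^2$. Together with (3), this yields $|\Psi'(s)-2\langle u,\mathcal Lu\rangle|\le CsN^2$. Integrating over $(0,\epsilon)$ proves (4). ∎

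### A.2 Proof of Theorem 2

Put $\ell=\log n$ and abbreviate $\mathbf P=\mathbf P_n$. We first prove
$$\operatorname{err}_{n,\epsilon}(M,\hat h_0)\le C\ell^3\Big(\epsilon+\frac1{n\epsilon}\Big).\tag{14}$$
The left side is at most $2$. We may therefore assume that $\epsilon\le1$ and $n\epsilon\ge C_0\ell$, with $C_0$ large.

Let $\mathcal V$ be the span of the eigenfunctions of $\mathcal L$ with eigenvalue at most $1/\epsilon$, and let $\Pi$ be the projection onto it. Give $\mathcal V$ the Hilbert norm $\|v\|_*=\|(1+\mathcal L)v\|$. Let $\Phi(x)\in\mathcal V$ represent evaluation at $x$.

For $v\in\mathcal V$, Lemma 1(c) gives $\|v\|_\infty\le C\|v\|_*\le C\epsilon^{-1}\|v\|$. Hence $\dim\mathcal V\le C\epsilon^{-2}$ and $\|\mathcal Lv\|_\infty\le C\epsilon^{-1}\|\mathcal Lv\|$. Split the integral in (2) at $|z|=\epsilon$, using this supremum bound inside and Cauchy–Schwarz outside. We get $\operatorname{Lip}v\le C\sqrt\ell\,\|v\|_*$. Thus
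$$\|\Phi(x)\|_*\le C,\qquad\|\Phi(x)-\Phi(y)\|_*\le C\sqrt\ell\,|x-y|.\tag{15}$$

Define
$$\mathcal E(u,v)=\langle u,(1+\mathcal L)v\rangle,\qquad\mathcal E_n(\mathbf u,\mathbf v)=\langle\mathbf u,(1+\mathbf L_n^\epsilon)\mathbf v\rangle_n,\qquad\eta=\ell^{3/2}(\epsilon+n^{-1/2}).$$

**Lemma 3.** *There is an event $\mathcal G$, whose complement has conditional probability at most $C/n$ given any one sample point, on which the following hold. For all $u,v\in\mathcal V$,*
$$|\mathcal E_n(\mathbf Pu,\mathbf Pv)-\mathcal E(u,v)|\le C\eta\|u\|_*\|v\|_*,\tag{16}$$
$$\|(1+\mathbf L_n^\epsilon)\mathbf Pv\|_n\le C\ell^{-1/2}(\eta/\epsilon)\|v\|_*,\tag{17}$$
$$\|\mathbf Pv\|_n\le C\|v\|+C\sqrt\ell\,\epsilon\|v\|_*.\tag{18}$$
*For every $\mathbf v\in\mathbb R^n$ there is $v\in\mathcal V$ with*
$$\|v\|_*^2\le C\epsilon^{-1}\mathcal E_n(\mathbf v,\mathbf v),\qquad\|\mathbf v-\mathbf Pv\|_n^2\le C\ell\epsilon\,\mathcal E_n(\mathbf v,\mathbf v).\tag{19}$$

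*Proof.* We use the scalar Chernoff bound and three other standard inequalities.

- If $X_i$ are independent positive semidefinite $p\times p$ matrices of norm at most $B$, then $\Pr(\|\sum X_i\|\ge s)\le p\,2^{-s/B}$ for $s\ge2e\|\sum\mathbb EX_i\|$ [20].
- Let $\xi_i$ be independent centered vectors in a Hilbert space, with $\|\xi_i\|\le B$ and $\sum\mathbb E\|\xi_i\|^2\le V$. Then $\|\sum\xi_i\|\le C(\sqrt{Vs}+Bs)$ with probability at least $1-2e^{-s}$ [21].
- In a product of $n$ probability spaces, the Hamming distance to a set of probability at least $1/2$ exceeds $s$ with probability at most $2e^{-s^2/4n}$ [22].

Freezing one sample changes each sum below by one bounded term, and changes a Hamming distance by at most one. The stated bounds absorb these changes, so they also hold conditionally.

*Counts.* Apply the Chernoff bound to balls centered on a $\sqrt\epsilon/4$-net. With the required probability, for all $x\in M$,
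$$c\epsilon\le\mu_n(B_{\sqrt\epsilon/2}(x))\le\mu_n(B_{\sqrt\epsilon}(x))\le C\epsilon.\tag{20}$$
By Lemma 1(a), this implies $\mu_n(B_R(x))\le CR^2$ for $R\ge\sqrt\epsilon$. Hence
$$\int k_t(x,y)(1+|z|^2/\epsilon)\,d\mu_n(y)\le C,\qquad t\in\{\epsilon/2,\epsilon\}.\tag{21}$$

*Proof of (16).* The form $\mathcal E_n(\mathbf Pu,\mathbf Pv)$ is represented on $\mathcal V$ by the operator
$$\int\Phi^{\otimes2}d\mu_n+\iint Q\,d\mu_nd\mu_n,\qquad Q(x,y)=\frac{k_\epsilon(x,y)}{2\epsilon}\big(\Phi(x)-\Phi(y)\big)^{\otimes2}.$$
Let $\Xi$ be its Hilbert–Schmidt distance from the same expression with $\mu$ in place of $\mu_n$. By (15), $\sup_x\int\|Q\|_{HS}\,dy\le C\ell$ and $\iint\|Q\|_{HS}^2\le C\ell^2/\epsilon$. Also $Q(x,x)=0$. Only pairs of terms that share an index are correlated, so
$$\mathbb E\,\Xi^2\le C\ell^2\Big(\frac1n+\frac1{n^2\epsilon}\Big)\le\frac{C\ell^2}n.$$

The set of samples satisfying both (20) and $\Xi\le C\ell/\sqrt n$ thus has probability at least $1/2$. With the required probability, the sample satisfies (20) and lies within Hamming distance $C\sqrt{n\ell}$ of that set.

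If two samples satisfy (20) and differ in $j$ points, then (15) and (21) show that their values of $\Xi$ differ by at most $C\ell j/n$. Hence $\Xi\le C\ell^{3/2}/\sqrt n$. Adding the bias $C\ell\epsilon$, which follows from (4) by polarization, proves (16).

*Proof of (17).* Let $t\in\{\epsilon/2,\epsilon\}$. By (3) and (15),
$$\|\mathbf L^tv\|^2\le C\ell\|v\|_*^2,\qquad\|\mathbf L^tv\|_\infty^2\le C\ell\epsilon^{-1}\|v\|_*^2.$$
Apply the matrix inequality to the rank-one forms $v\mapsto(\mathbf L^tv(x_i))^2$. Since $n\epsilon\ge C_0\ell$, it gives
$$\|\mathbf P\mathbf L^tv\|_n\le C\sqrt\ell\,\|v\|_*\qquad\text{for all }v\in\mathcal V.\tag{22}$$

Given $x_i$, the vectors $\epsilon^{-1}k_\epsilon(x_i,x_j)(\Phi(x_i)-\Phi(x_j))$, $j\ne i$, are independent. They have norm at most $C\sqrt\ell\,\epsilon^{-3/2}$ and second moment at most $C\ell\epsilon^{-2}$. The Hilbert space inequality and a union bound give
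$$\|\mathbf L_n^\epsilon\mathbf Pv-\mathbf P\mathbf L^\epsilon v\|_\infty\le\frac{C\ell}{\epsilon\sqrt n}\|v\|_*.$$
Together with (15) and (22), this proves (17). Let $\mathcal G$ be the intersection of the events used so far.

*Proof of (18).* Let $S=S_{\epsilon/2}$ be the normalized Gaussian average from A.1. Jensen's inequality and (21) give the first bound below. The second follows from (22), since $v-Sv=\frac\epsilon2D_{\epsilon/2}^{-1}\mathbf L^{\epsilon/2}v$:
$$\|\mathbf PS\varphi\|_n\le C\|\varphi\|\quad(\varphi\in L^2),\qquad\|\mathbf P(v-Sv)\|_n\le C\sqrt\ell\,\epsilon\|v\|_*\quad(v\in\mathcal V).\tag{23}$$
These two bounds imply (18).

*Proof of (19).* Put $\psi(x,y)=(1-|x-y|/\sqrt\epsilon)_+$ and
$$\tilde v(x)=\frac{\int\psi(x,y)\mathbf v(y)\,d\mu_n(y)}{\int\psi(x,y)\,d\mu_n(y)},\qquad v=\Pi\tilde v.$$
By (20) and Cauchy–Schwarz, $\|\tilde v\|\le C\|\mathbf v\|_n$ and
$$|\nabla\tilde v(x)|^2\le C\epsilon^{-3}\iint_{B_{\sqrt\epsilon}(x)^2}(\mathbf v(y)-\mathbf v(y'))^2\,d\mu_nd\mu_n.$$
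Integrating in $x$ gives $\|\tilde v\|^2+\|\nabla\tilde v\|^2\le C\mathcal E_n(\mathbf v,\mathbf v)$. This proves the first bound in (19). It also gives $\|\tilde v-v\|^2\le C\epsilon\,\mathcal E_n(\mathbf v,\mathbf v)$.

If $|x-x_j|\le\sqrt\epsilon$, then $k_{\epsilon/2}(x_i,x)\le Ck_\epsilon(x_i,x_j)$. Thus $S\tilde v(x_i)$ is a convex combination of the $\mathbf v_j$ with weights at most $Ck_\epsilon(x_i,x_j)/n$. By Jensen's inequality, $\|\mathbf v-\mathbf PS\tilde v\|_n^2\le C\epsilon\,\mathcal E_n(\mathbf v,\mathbf v)$. The second bound in (19) now follows from (23) and
$$\mathbf v-\mathbf Pv=(\mathbf v-\mathbf PS\tilde v)+\mathbf PS(\tilde v-v)+\mathbf P(Sv-v).\qquad∎$$

**The resolvent filter.** Fix $f$ with $\|f\|\le1$, and let $u=(1+\mathcal L)^{-1}\Pi f$. Then $\|u\|_*\le1$ and $\|u-(1+\mathcal L)^{-1}f\|\le\epsilon$. Define
$$\mathbf r=\mathbf Pf-(1+\mathbf L_n^\epsilon)\mathbf Pu,\qquad\mathbf e=(1+\mathbf L_n^\epsilon)^{-1}\mathbf r,$$
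$$Z=\Big\|\int f\,\Phi\,d(\mu_n-\mu)\Big\|_*,\qquad Y=\eta+Z+\sqrt\ell\,\epsilon\|\mathbf Pf\|_n.$$
By (15), $\mathbb EZ^2\le C/n$, and so $\mathbb EY^2\le C\eta^2$.

Work on $\mathcal G$. For $\varphi\in\mathcal V$ we have $\mathcal E(u,\varphi)=\langle f,\varphi\rangle$, so (16) and (17) give
$$|\langle\mathbf r,\mathbf P\varphi\rangle_n|\le CY\|\varphi\|_*,\qquad\|\mathbf r\|_n\le C\ell^{-1/2}Y/\epsilon.$$
Let $v$ be associated with $\mathbf e$ by (19). Then
$$\mathcal E_n(\mathbf e,\mathbf e)=\langle\mathbf r,\mathbf Pv\rangle_n+\langle\mathbf r,\mathbf e-\mathbf Pv\rangle_n\le CY\epsilon^{-1/2}\mathcal E_n(\mathbf e,\mathbf e)^{1/2}.$$
Hence $\|v\|_*\le CY/\epsilon$ and $\|\mathbf e-\mathbf Pv\|_n\le C\sqrt\ell\,Y$.

Now take $\varphi=(1+\mathcal L)^{-1}v$, so that $\|\varphi\|_*=\|v\|$. By (16) and (17),
$$\begin{aligned}\|v\|^2=\mathcal E(\varphi,v)&\le\langle\mathbf r,\mathbf P\varphi\rangle_n-\langle(1+\mathbf L_n^\epsilon)\mathbf P\varphi,\mathbf e-\mathbf Pv\rangle_n+C\eta\|v\|\|v\|_*\\&\le C(\eta/\epsilon)\,Y\,\|v\|.\end{aligned}$$
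With (18), this gives $\|\mathbf e\|_n\le C(\eta/\epsilon)Y$ on $\mathcal G$.

Off $\mathcal G$, use $\|\mathbf e\|_n\le\|\mathbf Pf\|_n+\|\mathbf Pu\|_n$. Conditioning on $x_i$ in the $i$-th summand shows that this event contributes at most $C/n$ to $\mathbb E\|\mathbf e\|_n^2$. The total root mean square error is therefore at most $C\eta^2/\epsilon$, which proves (14).

**Admissible filters.** View $\mathbf P$ as an isometry from $L^2(\mu)$ into the Hilbert space of square-integrable random graph signals. On that space, $X=(1+\mathbf L_n^\epsilon)^{-1}$ is self-adjoint. Put $X'=(1+\mathcal L)^{-1}$. Then (14) bounds $\|X\mathbf P-\mathbf PX'\|$.

We use the commutator form of the operator Bernstein inequality [19, §§1.3–1.4]. If $g$ is bounded and its Fourier transform is supported in $[-s,s]$, then
$$\|g(X)\mathbf P-\mathbf Pg(X')\|\le Cs\|g\|_\infty\|X\mathbf P-\mathbf PX'\|.$$

The function $g(\xi)=\hat h(1/\xi-1)$ is $A_h$-Lipschitz on $(0,1]$. Extend it to $\mathbb R$ by constants and subtract $g(0)$, so that $|g|\le A_h$. Convolution with a dilated bandlimited Schwartz kernel gives functions $g_j$ with Fourier support in $[-2^j,2^j]$ and $\|g-g_j\|_\infty\le CA_h2^{-j}$. With $J=\lceil\log_2n\rceil$, write
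$$g=g_0+\sum_{j<J}(g_{j+1}-g_j)+(g-g_J).$$
Each bandlimited term contributes at most $CA_h$ times the bound in (14). The last term contributes at most $CA_h/n$. This proves the theorem. ∎

### A.3 Proof of Theorem 3

Write $R=(1+\mathcal L)^{-1}$.

**Part 1.** Take the round sphere of area one. The kernel of $R$ is bounded below by a constant $c_0>0$, since the heat kernel is at least $1/2$ at large times.

Split the sphere into $2n$ cells of equal area, and let $f$ take independent fair signs on them. At least $n$ cells contain no sample. Given the data, each $Rf(x_i)$ therefore has variance at least $n(c_0/2n)^2$. Hence $\mathcal R_n(W)\ge c_0/(2\sqrt n)$.

**Part 2.** Since $\|R-\frac12\|\le\frac12$, the estimator $\frac12\mathbf P_nf$ has error at most $\frac12$. For the lower bound, fix $n$ and a small $\tau>0$.

*The base surface.* Choose a smooth embedded sphere $S$ of area $1/2$ that contains a flat disc and has $\mathcal W(S)<W/2$. To obtain one, write a cap of radius $s$ on a round sphere as a graph over its tangent plane. Multiply the graph function by a cutoff at scale $s$ that vanishes near the center. Second derivatives stay bounded, so the energy changes by $O(s^2)$. Then rescale.

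Choose a small flat disc $U\subset S$ of radius $2r_0$. Choose a small disjoint disc $U'$ on which $H\ne0$, and a nonzero bump $\chi'\ge0$ supported in $U'$. Next choose finitely many small disjoint open cells $Q\subset S\setminus(U\cup U')$. Each cell carries a smooth bump $\chi_Q$, compactly supported in $Q$ and equal to one on a plateau.

Make these choices so that $n$ uniform points of $S$ lie in the plateaus of distinct cells with probability at least $1-\tau$. Once $U$ is fixed, the cells may be taken as small as we wish.

*The random surface.* Let $a_Q$ be independent and uniform on $[0,n/\tau]$. For small $\kappa>0$, put $b=\kappa\operatorname{arccosh}(r_0/\kappa)$. Over $S\setminus U$, take the two normal graphs with heights
$$\pm b+b\sum_Qa_Q\chi_Q+s\chi'.$$
Over $U$, with radial coordinate $r$, join them by the catenoid with heights $\pm\kappa\operatorname{arccosh}(r/\kappa)$, $\kappa\le r\le r_0$. On $r_0\le r\le2r_0$, interpolate between this formula and $\pm b$ with a fixed cutoff. The two differ there by $O(\kappa)$ in every $C^k$ norm. For small $\kappa$ and $s$, the result is a smooth embedded sphere $M$.

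As $\kappa\to0$, the area of $M$ tends to a function of $s$ that equals one at $s=0$ and has nonzero derivative there. We can thus choose $s=o(1)$ to make the area exactly one. The catenoid has $H=0$ and the rest of $M$ converges smoothly, so $\mathcal W(M)\to2\mathcal W(S)<W$. These limits are uniform in the $a_Q$. Hence $M\in\mathcal S_W$ for small $\kappa$, which is chosen last.

*Two signals.* Let $f_0$ equal $+1$ on the upper sheet and $-1$ on the lower sheet over the cells, and zero elsewhere. Let $f_Q$ be its restriction to the part over $Q$. Put $f_1=\sum_Q\zeta_Qf_Q$, where the $\zeta_Q$ are independent fair signs.

The filter almost preserves $f_0$. Let $\varphi$ equal $\pm\log(r/\kappa)/\log(r_0/\kappa)$ on the two halves of the catenoid, and $\pm1$ on the rest of the two sheets. Then $\|\nabla\varphi\|^2=O(1/\log(r_0/\kappa))$ and $\|f_0-\varphi\|^2\le\tau+o(1)$. Therefore
$$\|f_0-Rf_0\|\le\|f_0-\varphi\|+\|\nabla\varphi\|\le2\sqrt\tau.\tag{24}$$

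The filter almost removes $f_1$. The Sobolev embedding $H^1\subset L^4$ holds on the sheets over $S\setminus U$, uniformly for small $\kappa$. By duality, $\langle f_Q,Rf_Q\rangle\le C_U\operatorname{area}(Q)^{3/2}$. For sufficiently small cells,
$$\mathbb E_\zeta\|Rf_1\|^2\le\sum_Q\langle f_Q,Rf_Q\rangle\le\tau.\tag{25}$$

*The data cannot distinguish the signals.* Let $\mathbf n$ be the unit normal of $S$. Outside an event of probability $2\tau$, the sample can be coupled to have the form
$$x_i=p_i+b(\sigma_i+a_{Q_i})\,\mathbf n(p_i).$$
Here the $p_i$ are uniform points of $S$ lying in the plateaus of distinct cells $Q_i$, and the $\sigma_i$ are independent fair signs. The observed value is $\sigma_i$ for $f_0$ and $\zeta_{Q_i}\sigma_i$ for $f_1$.

In either case, the joint law of $\sigma_i+a_{Q_i}$ and the observed value is within $\tau/n$, in total variation, of the law of $a_{Q_i}$ and an independent fair sign. Given the $p_i$, these pairs are independent. The two laws of the data are therefore within $6\tau$ of each other.

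*Conclusion.* Suppose $\mathbf T$ has worst-case error $\varrho$. Since $|Rf_j|\le1$, we may clip its entries to $[-1,1]$. Let $\mathbb E_j$ denote expectation in the experiment with signal $f_j$. By (24) and (25),
$$(\mathbb E_0\|\mathbf T-\mathbf P_nf_0\|_n^2)^{1/2}\le\varrho+2\sqrt\tau,\qquad(\mathbb E_1\|\mathbf T\|_n^2)^{1/2}\le\varrho+\sqrt\tau.$$
The total variation bound gives $\mathbb E_0\|\mathbf T\|_n^2\le\mathbb E_1\|\mathbf T\|_n^2+6\tau$. Also $\mathbb E_0\|\mathbf P_nf_0\|_n^2\ge1-2\tau$. The triangle inequality now gives
$$\sqrt{1-2\tau}\le2\varrho+6\sqrt\tau.$$
Letting $\tau\to0$ proves $\varrho\ge1/2$. ∎

### A.4 Proof of Theorem 4

Schygulla [17] proved that there are smooth embedded spheres $M_k$ of unit area, with $\mathcal W(M_k)<8\pi$, whose area measures converge weakly to twice the area measure of a round sphere. They are Willmore minimizers with isoperimetric ratio tending to zero.

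Simon's inequality $\operatorname{diam}^2\le C\cdot\text{area}\cdot\mathcal W$ [12] keeps the $M_k$ in a bounded set. The limit sphere thus has area $1/2$ and squared radius $1/(8\pi)$. Place its center at the origin. Since $\int H\cdot x=-2$,
$$\|H+16\pi x\|^2=4\mathcal W(M_k)-64\pi+256\pi^2\int|x|^2\longrightarrow0.$$
Let $f$ be the first coordinate function. Then $\|f\|^2\to1/(24\pi)$ and $\mathcal Lf=16\pi f+o(1)$ in $L^2$. Hence
$$(1+\mathcal L)^{-1}f=\frac f{1+16\pi}+o(1)\qquad\text{in }L^2(M_k).$$

For fixed $n$ and $\epsilon$, the graph output is a continuous function of the sample points. As $k\to\infty$, we may therefore replace the sample by a uniform sample of the limit sphere.

Dilation by $\sqrt2$ turns that sphere into the round sphere of area one. It turns $\mathbf L_n^\epsilon$ into four times the graph Laplacian with bandwidth $2\epsilon$. On the dilated sphere, $f$ has eigenvalue $8\pi$. By Theorem 2 with $\hat h(\lambda)=(1+4\lambda)^{-1}$, the graph output approaches $\mathbf P_nf/(1+32\pi)$ in root mean square as $n\to\infty$.

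Comparing the two outputs and dividing by $\|f\|$ proves the theorem. ∎
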